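# Calibration tests against overconfidence: How much can be gained from matrix-valued kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Widmann, Lindsten and Zachariah (2019) built multi-class calibration tests from matrix-valued kernels and left the effect of the kernel open. We determine this effect for overconfident models, whose predictions majorize the true class probabilities. With $m$ classes and no smoothness assumption, order $\log^2(1+m\varepsilon)/\varepsilon^4$ samples are necessary and sufficient to detect an expected calibration error of $\varepsilon$. A matrix-valued kernel of rank one attains this rate, and no test of any kind improves it. For the usual kernels, a scalar kernel times a matrix, the optimal sample size is of order $m^2\min\{1,m\varepsilon\}^2/\varepsilon^4$, even with the median heuristic and exact critical values. At fixed $\varepsilon$, the choice of kernel can therefore reduce the sample size from $m^2$ to $\log^2 m$ and no further. We also determine, up to constant factors, the best sensitivity to overconfidence of a sum of any given number of the usual kernels.

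## 1 Introduction

Suppose that a classifier reads a hospital discharge note and reports a probability for each of several thousand diagnosis codes. A human coder inspects the leading suggestions until their probabilities add up to 95%. If the classifier concentrates its probabilities more than the evidence allows, the coder stops too early. The hospital would like to discover this from a small labelled data set, in which most codes never occur.

The property at stake is calibration in the strong sense: given the whole predicted vector, the label should be distributed according to that vector (Vaicenavicius et al., 2019). Widmann et al. (2019) introduced the kernel calibration error (KCE) to test it. Their framework admits any matrix-valued kernel. However, the kernels they construct are sums of *separable* kernels, that is, of scalar kernels multiplied by fixed matrices. Their experiments use a Laplacian kernel times the identity, and they pose the influence of the kernel as an open question. Separable kernels remain the usual choice (Widmann et al., 2021; Moskvichev and Sejdinovic, 2025).

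To compare kernels one needs a class of alternatives, and the class of all miscalibrated models is too large. Without regularity, no finite sample suffices to detect a large expected calibration error (ECE) (Lee et al., 2023; see also Rossellini et al., 2025). Under Hölder smoothness, the exponent of $1/\varepsilon$ in the optimal sample size grows linearly in the number of classes (Lee et al., 2023). The weaker distance to calibration is controlled by a kernel error when there are two classes (Błasiok et al., 2023), but testing it needs a number of samples exponential in $m$ (Gopalan et al., 2024). Gopalan et al. obtain sample sizes polynomial in $m$ by weakening the notion of calibration.

We keep strong calibration and the ECE, and restrict the direction of the error. Overconfidence is the failure reported for neural networks by Guo et al. (2017), and it is the one that matters in our example.

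## 2 Our contribution

We formalize overconfidence through majorization and prove matching upper and lower bounds, which Table 1 summarizes. The *sensitivity* of a kernel is the smallest normalized KCE that it assigns to an overconfident model with ECE at least $\varepsilon$.

**Table 1.** Optimal orders at fixed error probabilities, for $m\ge 2/\varepsilon$. The theorems cover all $m\ge2$.

| Method | Sensitivity | Sample size |
|---|---|---|
| Separable kernels | $\varepsilon^2/m$ | $m^2/\varepsilon^4$ |
| Sums of $p$ separable kernels | $\varepsilon^2\sqrt{\min\{p,m\}}/m$ | not determined here |
| All matrix-valued kernels | $\varepsilon^2/\log(m\varepsilon)$ | $\log^2(m\varepsilon)/\varepsilon^4$ |
| All tests | not applicable | $\log^2(m\varepsilon)/\varepsilon^4$ |

Thus the framework of Widmann et al. contains a minimax optimal test, while every separable kernel is exponentially worse in its dependence on $m$. We know of no earlier sample complexity bounds for this testing problem, and of no earlier separation of these kernel classes in calibration testing.

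Several ingredients have precedents.

- Testing calibration through one linear statistic goes back to Cox (1958). Ours resembles the comparison of log loss with predicted entropy (Braverman et al., 2020). It uses the logarithm of the rank of the label, which also serves to detect generated text (see Mitchell et al., 2023).
- Our lower bounds hide independent perturbations behind distinct predictions, as do Lee et al. (2023) and Gopalan et al. (2024).
- One hard prediction uses the geometric partition of Birgé (1987), which Daskalakis et al. (2013) applied to testing monotone distributions. It is close to the harmonic distribution, whose behaviour under majorization was exploited by van Dam and Hayden (2003).
- To handle arbitrary matrices we use the vector balancing theorem of Bansal et al. (2018).

Non-separable kernels have been studied in multi-output learning (Álvarez et al., 2012; Huusari and Kadri, 2021).

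## 3 Background

The main text contains definitions and statements, and the appendices contain the proofs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

### 3.1 Probabilistic setting

Let $Y\in\{1,\dots,m\}$ be the label, with $m\ge 2$, and let $G=g(X)$ be the prediction, an element of the probability simplex $\Delta^m\subset\mathbb R^m$. We call the law $P$ of $(G,Y)$ a *model*. With $e_y$ the $y$th unit vector and $\|v\|_{\rm TV}=\|v\|_1/2$, put
$$
r(s)=\mathbb E[e_Y\mid G=s],\qquad \delta(s)=r(s)-s,\qquad \mathrm{ECE}[P]=\mathbb E\|\delta(G)\|_{\rm TV}.
$$
The model is *calibrated* if $\delta(G)=0$ almost surely. We observe $n$ independent copies $(G_i,Y_i)$ of $(G,Y)$.

### 3.2 Overconfidence

For probability vectors $u$ and $s$, write $u\prec s$ if, for every $j$, the sum of the $j$ largest entries of $u$ is at most that of $s$.

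**Definition 1.** A model is *overconfident* if $r(G)\prec G$ almost surely. The set of overconfident models with $\mathrm{ECE}\ge\varepsilon$ is denoted by $\mathcal O_m(\varepsilon)$.

In words, no list of $j$ classes is more likely to contain the label than the model claims for its own best list. Examples are:

- $r(s)_y\propto s_y^\beta$ with $0<\beta<1$, the error that is repaired by raising the temperature;
- $r(s)=Ds$ with $D$ doubly stochastic, which includes uniform label noise and the model M3 of Widmann et al.

Both $\beta$ and $D$ may depend on $s$ in any measurable way.

### 3.3 Matrix-valued kernels

Let $k\colon\Delta^m\times\Delta^m\to\mathbb R^{m\times m}$ be a measurable positive semi-definite kernel whose reproducing kernel Hilbert space has a countable basis. Put $Z=k(\cdot,G)(e_Y-G)$, and define $Z_i$ likewise. The kernel calibration error and the quadratic-time estimators of its square are
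$$
\mathrm{KCE}[k,P]=\|\mathbb EZ\|,\qquad
\widehat{\mathrm{SKCE}}_{\rm b}=\frac1{n^2}\sum_{i,j}\langle Z_i,Z_j\rangle,\qquad
\widehat{\mathrm{SKCE}}_{\rm uq}=\frac1{n(n-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle,
$$
where $\langle Z_i,Z_j\rangle=(e_{Y_i}-G_i)^\top k(G_i,G_j)(e_{Y_j}-G_j)$. We measure the scale of $k$ by
$$
B_k=\sup_{s,y,y'}(e_y-e_{y'})^\top k(s,s)(e_y-e_{y'}).
$$
By Lemma A.1,
$$
\|Z\|\le\sqrt{B_k},\qquad \mathrm{KCE}[k,P]\le\sqrt{B_k}\,\mathrm{ECE}[P].\tag{1}
$$

Let $\mathcal K_p$ be the class of kernels $\sum_{i=1}^p\phi_i(s,t)A_i$, where the $\phi_i$ are scalar kernels and the $A_i$ are positive semi-definite matrices. The members of $\mathcal K_1$ are the separable kernels.

## 4 Sensitivity of kernel calibration errors

We first ask how far the second inequality in (1) can be reversed.

**Definition 2.** The *sensitivity* of a kernel with $0<B_k<\infty$ is
$$
S_\varepsilon(k)=\inf_{P\in\mathcal O_m(\varepsilon)}\frac{\mathrm{KCE}[k,P]}{\sqrt{B_k}}.
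$$

### 4.1 The harmonic kernel

Let $\rho_y(s)\in\{1,\dots,m\}$ be the rank of class $y$ when $s$ is sorted in decreasing order, with ties broken by index.

**Definition 3.** The *harmonic kernel* with offset $a\ge0$ is
$$
k_a(s,t)=f_a(s)f_a(t)^\top,\qquad f_a(s)_y=\log\frac{m+a}{\rho_y(s)+a}.
$$

Its calibration error has a direct interpretation. Let $\mathrm{conf}_j$ be the mean predicted probability of the top $j$ classes, and let $\mathrm{acc}_j$ be the top-$j$ accuracy. Then
$$
\mathrm{KCE}[k_a,P]=\Big|\sum_{j=1}^{m-1}\log\Big(1+\frac1{j+a}\Big)(\mathrm{conf}_j-\mathrm{acc}_j)\Big|.
$$
The estimator $\widehat{\mathrm{SKCE}}_{\rm b}$ is the square of a sample mean and takes $O(nm\log m)$ operations.

**Theorem 1** (see Appendix B). *Every overconfident model satisfies*
$$
\frac{\mathrm{ECE}[P]^2}{2+a\,\mathrm{ECE}[P]}\le\mathrm{KCE}[k_a,P]\le\mathrm{ECE}[P]\,\log\frac{m+a}{1+a}.
$$
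*In particular, $S_\varepsilon(k_{1/\varepsilon})\ge\varepsilon^2/(3\log(1+m\varepsilon))$.*

For $a=0$ we obtain $\mathrm{ECE}\le\sqrt{2\,\mathrm{KCE}}$ for any number of classes. The kernel can be made continuous and universal at the cost of a constant factor in sensitivity (Remark B.2). Its calibration error then vanishes only on calibrated models.

### 4.2 Optimal sensitivity

A simple example shows what separable kernels miss.

**Example 1.** Let $m$ be even and let the label be uniform and independent of the prediction. The prediction assigns $3/(2m)$ to each class in a uniformly random half of the classes, and $1/(2m)$ to the others. This model is overconfident with ECE $1/4$. It is exposed by counting how often the label falls in the favoured half. Yet for $k=\phi I_m$ with $\phi(s,s)\le1$, Lemma A.2 gives
$$
\mathrm{KCE}[k,P]^2\le\|\mathbb E\,\delta(G)\delta(G)^\top\|_{\rm op}=\frac1{4m(m-1)}.
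$$
The error points in a different direction at each prediction, and a scalar weight cannot align these directions.

The next theorem shows that other matrices do not remove this loss, and that additional terms remove only part of it.

**Theorem 2** (see Appendix D). *For all $m\ge2$, $p\ge1$ and $0<\varepsilon\le2^{-8}$,*
$$
\sup_kS_\varepsilon(k)\asymp\frac{\varepsilon^2}{\log(1+m\varepsilon)},\qquad
\sup_{k\in\mathcal K_p}S_\varepsilon(k)\asymp\frac{\varepsilon^2\sqrt{\min\{p,m\}}}{m\min\{1,m\varepsilon\}}.
$$

## 5 Calibration tests

A possibly randomized test is *$(\varepsilon,\alpha)$-successful* if it rejects each calibrated model with probability at most $\alpha$ and accepts each model in $\mathcal O_m(\varepsilon)$ with probability at most $\alpha$.

### 5.1 The optimal sample size

The distribution-free test of Widmann et al., with our normalization of the kernel, rejects when
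$$
\widehat{\mathrm{SKCE}}_{\rm b}^{1/2}>t_\alpha:=\sqrt{B_k/n}\,\Big(1+\sqrt{2\log(1/\alpha)}\Big).\tag{2}
$$
With the harmonic kernel, it is optimal in all three parameters.

**Theorem 3** (see Appendix E.1). *Let $m\ge2$, $0<\varepsilon\le2^{-8}$ and $0<\alpha\le1/8$, and put*
$$
n_*=\frac{\log^2(1+m\varepsilon)}{\varepsilon^4}\log\frac1\alpha .
$$
*The test (2) with kernel $k_{1/\varepsilon}$ is $(\varepsilon,\alpha)$-successful for $n\ge162\,n_*$. Every $(\varepsilon,\alpha)$-successful test has $n\ge c\,n_*$.*

At fixed $\alpha$, the rate is $m^2/\varepsilon^2$ until $m$ reaches $1/\varepsilon$, and grows only polylogarithmically in $m$ afterwards. The hard models never reverse the order of two classes. If $m\ge C\log(1/(\varepsilon\alpha))$, the lower bound holds even when $\delta$ is required to be Lipschitz on the support of $G$ (Remark E.2).

Theorem 1 and Lemma E.1 also give an upper confidence bound. For an overconfident model and the kernel $k_0$, with probability at least $1-\alpha$,
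$$
\mathrm{ECE}[P]\le\Big(2\,\widehat{\mathrm{SKCE}}_{\rm b}^{1/2}+2t_\alpha\Big)^{1/2}.
$$

### 5.2 Tests with separable kernels

Low sensitivity alone does not imply low power, because the threshold in (2) can be very conservative. We therefore allow much more general thresholds.

**Definition 4.** A *separable test* computes $\widehat{\mathrm{SKCE}}_{\rm b}$ or $\widehat{\mathrm{SKCE}}_{\rm uq}$ with a kernel $\phi A$ and rejects when the result exceeds a threshold.

- The matrix $A$ and the diagonal $s\mapsto\phi(s,s)$ are fixed in advance. They may depend on $m,n,\varepsilon,\alpha$.
- Apart from its diagonal, the scalar kernel $\phi$ may depend on $G_1,\dots,G_n$.
- The threshold may depend on $G_1,\dots,G_n$, on the law of $G$, and on independent randomness.

This covers the Laplacian kernel with the median heuristic. It covers distribution-free thresholds, thresholds from consistency resampling (Bröcker and Smith, 2007), and exact conditional or unconditional null quantiles. It does not cover thresholds computed from the observed labels, such as bootstrap approximations of these quantiles.

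**Theorem 4** (see Appendix E.2). *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/8$. Put*
$$
n_{\rm sep}=\frac{m^2\min\{1,m\varepsilon\}^2}{\varepsilon^4}.
$$
*Every $(\varepsilon,\alpha)$-successful separable test has $n\ge c\,n_{\rm sep}$. Such a test exists whenever $n\ge C\,n_{\rm sep}\log(1/\alpha)$.*

## 6 Conclusion

Against overconfident alternatives, strong calibration can be tested with a number of samples polylogarithmic in the number of classes, without binning or smoothness. The distribution-free kernel test is optimal up to a constant factor once its kernel is chosen well. No separable kernel comes close, even with exact critical values.

Our results are worst-case statements, and we have not optimized the constants. Overconfidence is an assumption on the alternative only, so the level of the test does not depend on it. For sums of several separable kernels we have determined the sensitivity, but the optimal sample size with exact critical values remains open.

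## A Tools

Besides McDiarmid's inequality, we use three published results.

**Majorization** (Rado, 1952). We have $u\prec s$ if and only if $u$ is a convex combination of coordinate permutations of $s$.

**Two-point bound** (Tsybakov, 2009, Section 2.4). For any test based on $n$ independent observations,
$$
Q^{\otimes n}[\text{reject}]+P^{\otimes n}[\text{accept}]\ge\tfrac12\exp\big(-n\chi^2(P\|Q)\big).\tag{A.1}
$$
This is the Bretagnolle–Huber inequality combined with $\mathrm{KL}\le\chi^2$.

**Vector balancing** (Bansal et al., 2018). If $v_1,\dots,v_H\in\mathbb R^d$ have Euclidean norm at most one, there is a law on $\sigma\in\{-1,1\}^H$ such that $V=\sum_h\sigma_hv_h$ satisfies $\mathbb E e^{\langle z,V\rangle}\le e^{20\|z\|^2}$ for all $z$. Consequently
$$
\|\mathbb E VV^\top\|_{\rm op}\le40,\qquad \mathbb E\|V\|^4\le d\sum_{i=1}^d\mathbb EV_i^4\le Cd^2.\tag{A.2}
$$

We also need two elementary bounds.

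**Lemma A.1.** *If the entries of $v$ sum to zero, then $\|k(\cdot,s)v\|\le\sqrt{B_k}\,\|v\|_{\rm TV}$. In particular, (1) holds.*

*Proof.* For $v\neq0$, the vector $v/\|v\|_{\rm TV}$ is the convex combination of the differences $e_y-e_{y'}$ with weights $v_y^+v_{y'}^-/\|v\|_{\rm TV}^2$. The triangle inequality gives the claim. For (1), use also $\mathbb EZ=\mathbb E\,k(\cdot,G)\delta(G)$. ∎

**Lemma A.2.** *If the random vectors $w$ and $u$ take finitely many values, then*
$$
\|\mathbb E\,w\otimes u\|^2\le\mathbb E\|w\|^2\,\|\mathbb E\,uu^\top\|_{\rm op}.
$$

*Proof.* For each coordinate $w_i$ and unit vector $z$, Cauchy–Schwarz gives $\langle z,\mathbb Ew_iu\rangle^2\le\mathbb Ew_i^2\,\mathbb E\langle z,u\rangle^2$. Maximize over $z$ and sum over $i$. ∎

## B The harmonic kernel

Let $\omega_a(t)=t^2/(2+at)$. This function is increasing and convex on $[0,\infty)$, since $\omega_a'(0)=0$ and $\omega_a''(t)=8/(2+at)^3$.

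**Lemma B.1.** *Let $s\in\Delta^m$ satisfy $s_1\ge\dots\ge s_m$, let $u\prec s$, and put $f_y=\log\frac{m+a}{y+a}$. Then*
$$
\langle s-u,f\rangle\ge\omega_a(\|s-u\|_{\rm TV}).
$$

*Proof.* The set $\mathcal C=\{v:\langle v,f\rangle\ge\omega_a(\|v\|_{\rm TV})\}$ is convex. Let $U_l$ be the uniform distribution on $\{1,\dots,l\}$. With $s_{m+1}=0$, the identity $s=\sum_l l(s_l-s_{l+1})U_l$ writes $s$ as a convex combination of the $U_l$. By Rado's theorem, $s-u$ is therefore a convex combination of vectors $v=U_l-\pi U_l$, where $\pi$ is a permutation. It suffices to show that these vectors lie in $\mathcal C$.

The vector $\pi U_l$ is uniform on a set obtained from $\{1,\dots,l\}$ by replacing $j$ elements with elements larger than $l$. Thus $t:=\|v\|_{\rm TV}=j/l$, and we may assume $j\ge1$. Since $f$ is decreasing,
$$
\langle v,f\rangle\ge\frac1l\sum_{i=1}^j(f_{l-j+i}-f_{l+i})
=\frac1l\sum_{i=1}^j\log\frac{l+i+a}{l+i+a-j}
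\ge\frac{j^2}{l(2l+a)}=\frac{t^2}{2+a/l}.
$$
Here we used $-\log(1-x)\ge x$ and $i\le l$. As $1/l\le t$, the last expression is at least $\omega_a(t)$. ∎

*Proof of Theorem 1.* We have $\mathrm{KCE}[k_a,P]=|\mathbb E\langle\delta(G),f_a(G)\rangle|$. Lemma B.1, applied after sorting $G$, and Jensen's inequality give
$$
-\mathbb E\langle\delta(G),f_a(G)\rangle\ge\omega_a(\mathrm{ECE}[P]).\tag{B.1}
$$
The upper bound is (1) with $\sqrt{B_{k_a}}=\log\frac{m+a}{1+a}$. For $a=1/\varepsilon$ this logarithm is at most $\log(1+m\varepsilon)$, and $\omega_a(\varepsilon)=\varepsilon^2/3$. ∎

*Remark B.2 (A universal version).* Ranks are defined for all vectors in $\mathbb R^m$. Replace $f_a(s)$ by $\mathbb Ef_a(s+\zeta)$, with $\zeta$ uniform on $[-\iota,\iota]^m$. This function is continuous, and $B_k$ does not increase.

For fixed $\zeta$, let $s'$ be the rearrangement of $s$ that is ordered like $s+\zeta$. Sorting is 1-Lipschitz in the maximum norm, so $\|s'-s\|_\infty\le2\iota$. Lemma B.1 applies to $r(s)\prec s'$ and $f_a(s+\zeta)$. Hence (B.1) holds up to an error that tends to zero with $\iota$, uniformly in $P$.

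Now add a universal kernel $k'$ scaled so that $B_{k'}\le B_{k_a}$. The sum is universal, its KCE is no smaller, and its scale is at most $2B_{k_a}$.

## C Hard models

For $m<10$ a single example proves all our impossibility results. Let $G=(\frac34,\frac14,0,\dots,0)$ be constant and let $r(G)=(\frac34-\varepsilon,\frac14+\varepsilon,0,\dots,0)$. This model lies in $\mathcal O_m(\varepsilon)$, so (1) gives $S_\varepsilon(k)\le\varepsilon$. Its $\chi^2$-divergence from the calibrated model with the same prediction is $16\varepsilon^2/3$. By (A.1), every successful test has $n\ge c\,\varepsilon^{-2}\log(1/\alpha)$. For $m<10$ these are the orders claimed in Theorems 2–4.

In all remaining impossibility proofs we therefore assume $m\ge10$ and $\varepsilon\le2^{-8}$. Put $M=2\lfloor(m-2)/4\rfloor$, so that $\max\{4,m/4\}\le M<m/2$.

### C.1 Ladders

We construct a vector with two perturbations, both majorized by it, whose errors nearly cancel.

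**Definition C.1.** A *ladder* consists of an even number $J\ge2$, positive integers $m_1,\dots,m_J$ with sum at most $M$, and numbers $x_1>\dots>x_J>0$ with $\sum_jm_jx_j=1$, such that
$$
\frac{32\varepsilon}J\Big(\frac1{m_j}+\frac1{m_{j+1}}\Big)\le x_j-x_{j+1}\qquad(1\le j<J).\tag{C.1}
$$

Let $q\in\Delta^{m-2}$ have $m_j$ entries equal to $x_j$, which form *level* $j$, and all other entries zero. Put
$$
F_j=\frac{64\varepsilon}{J^2}\min\{j,J-j\}\qquad(0\le j\le J).
$$
For $\beta\in\{0,1\}$, obtain $q^\beta$ from $q$ by moving mass $F_j$ from level $j$ to level $j+1$ for every $1\le j<J$ with $j\equiv\beta\pmod 2$. Mass is removed and added evenly within levels. Let $\bar q=(q^0+q^1)/2$.

**Lemma C.2.** *The vectors $q^0$ and $q^1$ are majorized by $q$ and weakly preserve its order, and*
$$
\|q^0-q\|_{\rm TV}+\|q^1-q\|_{\rm TV}=16\varepsilon.
$$
*In passing from $q$ to $\bar q$, each of the first $J/2$ levels loses mass $32\varepsilon/J^2$ and each other level gains this mass. Hence $\|\bar q-q\|_{\rm TV}=16\varepsilon/J$.*

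*Proof.* For fixed $\beta$, the affected pairs of levels are disjoint. Replacing the entries of levels $j$ and $j+1$ by their average would move mass $(x_j-x_{j+1})/(1/m_j+1/m_{j+1})$. By (C.1), this is at least $32\varepsilon/J\ge F_j$. On each pair of levels, $q^\beta$ is thus a convex combination of $q$ and its average. This proves majorization and preservation of order.

The two distances add up to $\sum_jF_j=16\varepsilon$, because $\sum_j\min\{j,J-j\}=J^2/4$. Finally, the mass of level $j$ in $\bar q-q$ is $(F_{j-1}-F_j)/2$. ∎

**Lemma C.3.** *There are two ladders with the following properties.*

1. *The geometric ladder satisfies $J\ge\log(1+m\varepsilon)/(512\varepsilon)$ and $\chi^2(\bar q\|q)\le2048\,\varepsilon^2/J^2$.*
2. *The arithmetic ladder has levels of a common size $\ell$, and $\theta:=16\varepsilon/(\ell J^2)$ satisfies*
$$
\theta\le\frac{C\varepsilon^2}{m\min\{1,m\varepsilon\}},\qquad \theta m\le64\varepsilon.\tag{C.2}
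$$

*Proof.* (1) Let $\eta=256\varepsilon\le1$ and $\Lambda=\log(1+M\eta)/\log(1+\eta)$. Since $M\ge4$, we have $\Lambda\ge2$. Let $J$ be the largest even integer not exceeding $\Lambda$. Then $J\ge\Lambda/2\ge\log(1+m\varepsilon)/(2\eta)$.

Set $m_j=\lfloor(1+\eta)^{j-1}\rfloor$, and let $x_j$ be proportional to $(1+\eta)^{1-j}$. Then $\sum_jm_j\le((1+\eta)^J-1)/\eta\le M$. The level masses $m_jx_j$ are within a factor two of each other, so each is at least $1/(2J)$. Therefore
$$
x_j-x_{j+1}\ge\frac{\eta x_j}2\ge\frac{64\varepsilon}{Jm_j},
$$
which implies (C.1) because $m_{j+1}\ge m_j$. By Lemma C.2,
$$
\chi^2(\bar q\|q)=\sum_j\frac{(32\varepsilon/J^2)^2}{m_jx_j}\le\frac{2048\,\varepsilon^2}{J^2}.
$$

(2) Let $J$ be the largest even integer not exceeding $\min\{M,1/(64\varepsilon)\}$. Set $\ell=\lfloor M/J\rfloor$ and $x_j=(3J+1-2j)/(2\ell J^2)$. The total mass is one. The gaps equal $1/(\ell J^2)\ge64\varepsilon/(\ell J)$, which is (C.1). The bounds (C.2) follow from $\ell J\ge M/2\ge m/8$, from $J\ge\min\{1,m\varepsilon\}/(128\varepsilon)$, and from $J\ge2$. ∎

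### C.2 From ladders to models

The first two classes serve to make predictions distinct. Fix $N\ge8$ and distinct numbers $\tau_0,\dots,\tau_N\in[\frac13,\frac23]$, called *tags*. For a permutation $\pi$ of $m-2$ coordinates and $v\in\Delta^{m-2}$, put
$$
s(l,\pi,v)=\tfrac12(\tau_l,\,1-\tau_l,\,\pi v)\in\Delta^m.
$$
Fix a permutation $\pi_0$ and a law on permutations. With probability $1/2$, let $G=s^\circ:=s(0,\pi_0,q)$. Otherwise let $G=s(l,\pi,q)$, where $l$ is uniform on $\{1,\dots,N\}$ and $\pi$ is drawn independently from the fixed law.

We consider three kinds of models with this law of $G$. All of them have $r(s^\circ)=s^\circ$.

- The model $Q$ is calibrated.
- For $b\in\{0,1\}^N$, the model $P_b$ has $r(s(l,\pi,q))=s(l,\pi,q^{b_l})$.
- The model $\bar P$ has $r(s(l,\pi,q))=s(l,\pi,\bar q)$. We write $\bar\delta$ for its function $\delta$.

These definitions are consistent because $q^0$ and $q^1$ are constant wherever $q$ is constant. The next lemma shows that the nearly calibrated model $\bar P$ can stand in for $\mathcal O_m(\varepsilon)$.

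**Lemma C.4.**

1. *An $(\varepsilon,\alpha)$-successful test accepts $\bar P$ with probability at most $\alpha+(n^2+4)/N$. This holds even if the test is given the law of $G$.*
2. *Every kernel with $0<B_k<\infty$ satisfies $S_\varepsilon(k)\le\mathrm{KCE}[k,\bar P]/\sqrt{B_k}+2/\sqrt N$.*

*Proof.* Each $P_b$ is overconfident by Lemma C.2, and
$$
\mathrm{ECE}[P_b]=\frac1{4N}\sum_{l=1}^N\|q^{b_l}-q\|_{\rm TV}.
$$
Draw $b$ uniformly. This quantity then has mean $2\varepsilon$ and variance at most $4\varepsilon^2/N$. By Chebyshev's inequality, $P_b\in\mathcal O_m(\varepsilon)$ except with probability at most $4/N$.

(1) Averaged over $b$, the acceptance probability under $P_b^{\otimes n}$ is at most $\alpha+4/N$. Except with probability $n^2/N$, no tag $\tau_l$ with $l\ge1$ occurs twice in the sample. Given such predictions, different labels depend on different bits of $b$. Under the mixture they are therefore independent, with the laws prescribed by $\bar P$. So the mixture is within total variation distance $n^2/N$ of $\bar P^{\otimes n}$.

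(2) The vector $\mu_b=\mathbb E_{P_b}Z$ is an average of $N$ independent vectors, one for each bit. Each has norm at most $\sqrt{B_k}$ by Lemma A.1. The mean of $\mu_b$ is $\bar\mu=\mathbb E_{\bar P}Z$, so $\mathbb E_b\|\mu_b-\bar\mu\|^2\le B_k/N$. Thus $\|\mu_b-\bar\mu\|\le2\sqrt{B_k/N}$ with probability at least $3/4$. Since $4/N\le1/2$, some $b$ with this property has $P_b\in\mathcal O_m(\varepsilon)$. ∎

For the arithmetic ladder we use the following permutations. Put $H=\ell J/2\le\lfloor(m-2)/4\rfloor$. Choose $H$ disjoint pairs $(y_h,y_h')$ of classes in $\{3,\dots,m\}$, and write $d_h=e_{y_h'}-e_{y_h}$. Place the first $J/2$ levels on the classes $y_h$ and the other levels on the classes $y_h'$. Given random signs $\sigma\in\{-1,1\}^H$, swap the pairs with $\sigma_h=-1$. By Lemma C.2,
$$
\bar\delta(G)=\theta\sum_{h=1}^H\sigma_hd_h\quad\text{if }G\ne s^\circ,\qquad\bar\delta(s^\circ)=0.\tag{C.3}
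$$
The pairs and the law of $\sigma$ will be chosen according to the kernel.

## D Sensitivity

This appendix proves the bounds that make up Theorem 2.

### D.1 Arbitrary kernels

The lower bound on $\sup_kS_\varepsilon(k)$ is in Theorem 1. For the upper bound, take the geometric ladder and let all permutations be the identity. Then $\mathrm{ECE}[\bar P]=4\varepsilon/J$. By (1) and Lemma C.4, with $N\to\infty$,
$$
S_\varepsilon(k)\le\frac{4\varepsilon}J\le\frac{C\varepsilon^2}{\log(1+m\varepsilon)}.
$$

### D.2 Sums of separable kernels

**Lemma D.1.** *Every $k\in\mathcal K_p$ with $0<B_k<\infty$ satisfies $S_\varepsilon(k)\le\theta\sqrt{80\min\{p,m\}}$, with $\theta$ as in (C.2).*

*Proof.* Write $k=\sum_i\phi_iA_i$ and use the arithmetic ladder. Form $H'=\lfloor(m-2)/2\rfloor\ge2H$ disjoint candidate pairs in $\{3,\dots,m\}$, with difference vectors $d_h$. Put
$$
\gamma_i=\frac1{H'}\sum_{h=1}^{H'}d_h^\top A_id_h .
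$$
By the definition of $B_k$, we have $\sum_i\phi_i(s,s)\gamma_i\le B_k$ for all $s$.

Let $u_i=A_i^{1/2}\bar\delta(G)$. We claim that $H$ of the pairs and the law of $\sigma$ can be chosen so that
$$
\|\mathbb Eu_iu_i^\top\|_{\rm op}\le80\min\{p,m\}\,\theta^2\gamma_i\qquad\text{for all }i.\tag{D.1}
$$
Terms with $\gamma_i=0$ have $u_i=0$ and can be ignored.

If $p>m$, take any $H$ pairs and independent uniform signs. By (C.3), $\mathbb E\|u_i\|^2\le\theta^2H'\gamma_i$, which implies (D.1).

If $p\le m$, consider the concatenated vectors
$$
v_h=\bigoplus_i(2p\gamma_i)^{-1/2}A_i^{1/2}d_h .
$$
The average of $\|v_h\|^2$ over the candidates is at most $1/2$, so at least $H$ of them have $\|v_h\|\le1$. Choose $H$ such pairs, and take the signs from the vector balancing theorem. The $i$th diagonal block of $\mathbb EVV^\top$ has norm at most 40 by (A.2), which gives (D.1).

On the finite support of $G$, write $\phi_i(s,t)=\langle w_i(s),w_i(t)\rangle$. By Lemma A.2 and (D.1),
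$$
\mathrm{KCE}[k,\bar P]^2=\sum_i\|\mathbb E\,w_i(G)\otimes u_i\|^2
\le80\min\{p,m\}\,\theta^2\,\mathbb E\sum_i\phi_i(G,G)\gamma_i
\le80\min\{p,m\}\,\theta^2B_k.
$$
Apply Lemma C.4 and let $N\to\infty$. ∎

**Lemma D.2.** *For all $m\ge2$ and $p\ge1$, some $k\in\mathcal K_p$ satisfies*
$$
S_\varepsilon(k)^2\ge\frac{\varepsilon^4\min\{p,m\}}{216\,m^2\min\{1,m\varepsilon\}^2}.
$$

*Proof.* Let $f=f_{1/\varepsilon}$. Its entries lie in $[0,m\varepsilon]$. Also,
$$
\|f(s)\|^2\le\sum_{y=1}^m\log^2(m/y)\le\int_0^m\log^2(m/x)\,dx=2m.
$$
Hence $\|f(s)\|^2\le2m\min\{1,m\varepsilon\}^2$.

Let $m'\in[m,2m)$ be a power of two. Keeping $m$ columns of a Hadamard matrix of order $m'$ gives rows $z_1,\dots,z_{m'}\in\{-1,1\}^m$ with $\sum_jz_jz_j^\top=m'I_m$. Partition the row indices into $p$ possibly empty groups $\mathcal J_i$, each of size at most $\lceil m'/p\rceil\le3m/\min\{p,m\}$. Set
$$
\phi_i(s,t)=\sum_{j\in\mathcal J_i}\langle z_j,f(s)\rangle\langle z_j,f(t)\rangle,\qquad A_i=\sum_{j\in\mathcal J_i}z_jz_j^\top .
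$$
Since $\langle z_j,e_y-e_{y'}\rangle^2\le4$ and $\sum_i\phi_i(s,s)=m'\|f(s)\|^2$, the kernel $k=\sum_i\phi_iA_i$ has
$$
B_k\le\frac{24\,m'm^2\min\{1,m\varepsilon\}^2}{\min\{p,m\}}.
$$
For $P\in\mathcal O_m(\varepsilon)$,
$$
\mathrm{KCE}[k,P]^2=\sum_i\sum_{j,j'\in\mathcal J_i}\big(\mathbb E\langle z_j,f(G)\rangle\langle z_{j'},\delta(G)\rangle\big)^2
\ge m'\big(\mathbb E\langle f(G),\delta(G)\rangle\big)^2\ge\frac{m'\varepsilon^4}9 .
$$
The first inequality keeps the terms with $j=j'$ and applies Cauchy–Schwarz. The second is (B.1). Dividing by $B_k$ proves the lemma. ∎

Lemmas D.1 and D.2, together with (C.2), complete the proof of Theorem 2.

## E Calibration tests

### E.1 The optimal sample size

The following concentration argument is that of Widmann et al. (2019), with our normalization.

**Lemma E.1.** *Let $0<B_k<\infty$. For every model,*
$$
\mathbb P\Big[\big|\widehat{\mathrm{SKCE}}_{\rm b}^{1/2}-\mathrm{KCE}[k,P]\big|\ge t_\alpha\Big]\le\alpha.
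$$
*If $\alpha\le1/8$ and $n\ge18\log(1/\alpha)/S_\varepsilon(k)^2$, then the test (2) is $(\varepsilon,\alpha)$-successful.*

*Proof.* The deviation is at most $R=\|n^{-1}\sum_iZ_i-\mathbb EZ\|$. By (1), $\mathbb ER\le\sqrt{B_k/n}$, and changing one observation changes $R$ by at most $2\sqrt{B_k}/n$. McDiarmid's inequality gives the first claim.

Both error probabilities are thus at most $\alpha$ once $\sqrt{B_k}\,S_\varepsilon(k)\ge2t_\alpha$. The stated sample size ensures this, since $4(1+\sqrt{2L})^2\le18L$ for $L=\log(1/\alpha)\ge2$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and Lemma E.1.

For the lower bound, take the geometric ladder and let all permutations be the identity. For every $N$, Lemma C.3 gives
$$
\chi^2(\bar P\|Q)=\tfrac14\chi^2(\bar q\|q)\le\frac{C\varepsilon^4}{\log^2(1+m\varepsilon)}.
$$
By (A.1) and Lemma C.4, a successful test satisfies
$$
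2\alpha+\frac{n^2+4}N\ge\frac12\exp\Big(-\frac{Cn\varepsilon^4}{\log^2(1+m\varepsilon)}\Big).\tag{E.1}
$$
Let $N\to\infty$, and use $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$ for $\alpha\le1/8$. ∎

*Remark E.2 (Lipschitz alternatives).* Inequality (E.1) gives the same order as soon as $N\ge2(n^2+4)/\alpha$. We may assume $n\le n_*\le m^2\varepsilon^{-2}\log(1/\alpha)$. If $m\ge C\log(1/(\varepsilon\alpha))$, then $e^{cm}$ tags are enough.

By the Gilbert–Varshamov bound, there are that many probability vectors on $\lfloor m/2\rfloor$ classes with pairwise total variation distance at least $c$. Use them in place of $(\tau_l,1-\tau_l)$, and put the ladder on the remaining classes. The proof is unchanged. Distinct predictions are now a constant distance apart and $\|\delta\|_{\rm TV}\le8\varepsilon$, so $\delta$ is $C\varepsilon$-Lipschitz on the support of $G$.

### E.2 Tests with separable kernels

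*Proof of Theorem 4.* The upper bound follows from Lemma E.1 and Lemma D.2 with $p=1$.

For the lower bound, fix a separable test. We couple samples from $Q$ and $\bar P$ so that the two statistics are close. We then show that the observations at $s^\circ$ make the statistic unlikely to lie near the threshold.

*Step 1: Choice of the models.* Relabel the classes so that $(e_y-e_{y'})^\top A(e_y-e_{y'})$ is largest for $(y,y')=(1,2)$. Use the arithmetic ladder. Among the finitely many points $s(l,\pi,q)$ with $0\le l\le N$, choose one that maximizes $\phi(s,s)$. Renumber the tags and choose $\pi_0$ so that this point is $s^\circ$.

If either maximum is zero, the statistic vanishes under both $Q$ and $\bar P$, and the rejection probabilities are equal. Otherwise rescale $A$, $\phi$ and the threshold so that both maxima equal one. Choose any $H$ pairs in (C.3). Take the law of $\sigma$ from the vector balancing theorem for $v_h=A^{1/2}d_h$.

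Put $\kappa=\varepsilon+n\theta^2$. We show that, for every $N$,
$$
\big|\bar P^{\otimes n}[\text{reject}]-Q^{\otimes n}[\text{reject}]\big|\le C\kappa^{1/6}.\tag{E.2}
$$
We may assume $\kappa\le1$.

*Step 2: Coupling.* Use the same predictions and auxiliary randomness under both models, so that the scalar kernels and the thresholds agree. Given these, draw independent pairs $(Y_i,\bar Y_i)$ of labels, with marginals prescribed by $Q$ and $\bar P$, from maximal couplings. By Lemma C.2, each pair disagrees with conditional probability at most $8\varepsilon/J\le4\varepsilon$.

Given the predictions, write $\phi(G_i,G_j)=\langle w_i,w_j\rangle$. Then $\|w_i\|\le1$, and all indices with $G_i=s^\circ$ share one unit vector $w^\circ$. The estimators can be computed from
$$
Z_i=w_i\otimes A^{1/2}(e_{Y_i}-G_i),\qquad \bar Z_i=w_i\otimes A^{1/2}(e_{\bar Y_i}-G_i).
$$
These vectors and the differences $\bar Z_i-Z_i$ have norm at most one.

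Let $W=\sum_i(\bar Z_i-Z_i)$ and $u_i=A^{1/2}\bar\delta(G_i)$. Given the predictions, the summands of $W$ are independent, with means $w_i\otimes u_i$ and second moments at most $4\varepsilon$. Lemma A.2, applied to the empirical law of the pairs $(w_i,u_i)$, gives
$$
\mathbb E\|W\|^2\le4n\varepsilon+n\,\mathbb E\Big\|\sum_iu_iu_i^\top\Big\|_{\rm op}.
$$
The $u_i$ are independent and identically distributed. Bounding the centred sum by its Frobenius norm, and using (C.3), (A.2) and $\theta m\le64\varepsilon$, we obtain
$$
\mathbb E\Big\|\sum_iu_iu_i^\top\Big\|_{\rm op}
\le n\|\mathbb Eu_1u_1^\top\|_{\rm op}+\big(n\,\mathbb E\|u_1\|^4\big)^{1/2}
\le40n\theta^2+C\theta m\sqrt{n\theta^2}\le C\kappa .
$$
Thus $\mathbb E\|W\|^2\le Cn\kappa$.

After multiplication by $n^2$ or $n(n-1)$, the test statistic is
$$
T=\Big\|\sum_iZ_i\Big\|^2\qquad\text{or}\qquad T=\Big\|\sum_iZ_i\Big\|^2-\sum_i\|Z_i\|^2 .
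$$
Define $\bar T$ likewise, and let $t$ be the threshold on this scale. Since $Q$ is calibrated, the $Z_i$ are conditionally independent and centred, so $\mathbb E\|\sum_iZ_i\|^2\le n$. By Cauchy–Schwarz,
$$
\mathbb E|\bar T-T|\le2\sqrt{n\,\mathbb E\|W\|^2}+\mathbb E\|W\|^2+4n\varepsilon\le Cn\sqrt\kappa .\tag{E.3}
$$

*Step 3: Anti-concentration.* Let $\mathcal I=\{i:G_i=s^\circ,\ Y_i\in\{1,2\}\}$. Its size $K$ is binomial with parameters $n$ and $1/4$. Condition on the predictions, the auxiliary randomness, $\mathcal I$, and the labels $Y_i$ with $i\notin\mathcal I$. Then $t$ is fixed, and $\xi=\#\{i\in\mathcal I:Y_i=1\}$ is binomial with parameters $K$ and $\tau_0\in[\frac13,\frac23]$. Each value of $\xi$ has probability at most $C/\sqrt{K+1}$.

The sum $\sum_iZ_i$ is a fixed vector plus $\xi$ times the unit vector $w^\circ\otimes A^{1/2}(e_1-e_2)$. The sum $\sum_i\|Z_i\|^2$ is affine in $\xi$. So in both cases $T$ is a monic quadratic polynomial in $\xi$.

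For $\lambda>0$, the condition $|T-t|\le\lambda$ therefore confines $\xi$ to two intervals of length at most $\sqrt{2\lambda}$. Since $\mathbb E(K+1)^{-1}\le4/n$,
$$
\mathbb P[|T-t|\le\lambda]\le C\,\frac{\sqrt\lambda+1}{\sqrt n}.\tag{E.4}
$$

*Step 4: Conclusion.* The two decisions can differ only if $|T-t|\le\lambda$ or $|\bar T-T|>\lambda$. Take $\lambda=n\kappa^{1/3}$. By (E.3), (E.4) and Markov's inequality, they differ with probability at most $C(\kappa^{1/6}+n^{-1/2})$. This probability is also at most $4n\varepsilon$, since the decisions agree when all labels agree. As $\min\{n^{-1/2},n\varepsilon\}\le\varepsilon^{1/3}\le\kappa^{1/6}$, we obtain (E.2).

For a successful test, Lemma C.4 and (E.2), with $N\to\infty$, give
$$
\tfrac34\le1-2\alpha\le C(\varepsilon+n\theta^2)^{1/6}.
$$
If $\varepsilon_0$ is a sufficiently small absolute constant, this forces $n\theta^2\ge c$. By (C.2), $n\ge c\,n_{\rm sep}$. ∎
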